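# Exact maximum sizes of non-redundant triplet sets and, for large numbers of variables, of fast-closure bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-graphoid independence relation can be stored through its fast-closure basis, which is a non-redundant set of independence statements, or triplets. Van der Gaag, Baioletti and Bolt organised such sets in a lattice. They gave a lower bound on the size of the largest non-redundant set at a single lattice element and conjectured this bound to be exact. We prove their conjecture and, for every number of variables $n\ge3$, also determine the maximum size of a non-redundant set over the whole lattice. We then turn to the sets that actually occur as fast-closure bases. For all sufficiently large $n$, we give an exact formula for the maximum size of such a basis and identify all relations that attain it. These relations are invariant under permutations of the variables and are induced by discrete probability distributions. The threshold on $n$ is not made explicit.

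*Keywords:* Independence relations; Fast-closure basis; Non-redundancy; Sperner property; Extremal relations

## 1. Introduction

The conditional independences of a probability distribution obey the semi-graphoid axioms [11], and it therefore suffices to store a subset from which the others can be derived. Studený [14] proposed storing the dominant statements and gave an algorithm for finding them. Subsequent work [1,7] led to the present form of this representation, the *fast-closure basis*. Its size determines the memory needed for a relation and the cost of testing a statement by scanning the basis.

Van der Gaag, Baioletti and Bolt [15] distributed the statements over a lattice according to their separating sets, and asked how many non-redundant statements a lattice element can hold. For a separating set that leaves $m$ variables, they divided the statements into strata and proved that a largest stratum has size
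$$\binom mk(2^{k-1}-1),\qquad k=\lfloor(2m+2)/3\rfloor .$$
This number is a lower bound on the maximum, and they conjectured that it is the maximum. Related work on the size of representations concerns stable independence [4] and bases of elementary statements [2,12]. We know of no earlier proof of the conjecture, nor of an exact determination of the largest fast-closure basis.

In this paper, we solve the extremal problem at three levels.

- For a single lattice element, we prove the conjecture for all $m\ge2$. For $m\neq3$, the largest stratum is the only extremal set, up to transposition (Theorem 1).
- For the whole lattice, we determine the maximum size of a non-redundant set for all $n\ge3$ (Theorem 2).
- For fast-closure bases, we determine the maximum size and all extremal relations, for sufficiently large $n$ (Theorem 4).

The third problem is the hardest, as the contraction axiom restricts which non-redundant sets can occur. Its solution consists of one large central layer of statements, flanked on both sides by successively smaller layers of maximum strata.

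The paper is organised as follows. Section 2 fixes our notation. Section 3 deals with arbitrary non-redundant sets, and Section 4 with fast-closure bases. Section 5 lists the questions that remain.

## 2. Preliminaries

Let $V$ be a set of $n\ge2$ variables. A *triplet* $\theta=\langle A,B\mid C\rangle$ consists of pairwise disjoint subsets of $V$, with $A,B$ non-empty. We call $C$ its *separating set*, and write $X=A\cup B\cup C$ and $D=V\setminus X$. Its *transpose* is $\theta^T=\langle B,A\mid C\rangle$. Within triplets, juxtaposition denotes union.

**Definition 1.** A *semi-graphoid independence relation*, or *relation* for short, is a set $I$ of triplets that is closed under transposition and satisfies
$$\langle AA',B\mid C\rangle\in I\iff\langle A,B\mid C\rangle\in I\ \text{ and }\ \langle A',B\mid CA\rangle\in I \tag{1}$$
for all pairwise disjoint $A,A',B,C$ with $A,A',B$ non-empty.

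The forward implication comprises decomposition and weak union. The backward implication is contraction.

**Definition 2.** A triplet $\theta_1$ is *g-included* in $\theta_2$ if $C_2\subseteq C_1\subseteq X_2$ and, possibly after transposing $\theta_1$, we have $A_1\subseteq A_2$ and $B_1\subseteq B_2$. The inclusion is *strict* if $\theta_1\neq\theta_2,\theta_2^T$. A triplet set is *non-redundant* if none of its members is g-included in another member.

For a relation $I$, let $F=F(I)$ be the set of its *g-maximal* triplets, that is, those not strictly g-included in any member of $I$. The relation consists of all triplets g-included in a member of $F$. A *fast-closure basis* of $I$ contains one triplet from each pair $\theta,\theta^T$ in $F$, and so has size $|F|/2$.

We will use the *duality* $\langle A,B\mid C\rangle\mapsto\langle A,B\mid D\rangle$, due to Matúš [9]. It preserves g-inclusion and, by (1), maps relations to relations.

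**Definition 3.** The *type* of a triplet is $(a,b,c)=(|A|,|B|,|C|)$, and its *span* is $(|C|,|X|)$. Two spans $(i,j)$ and $(l,u)$ *overlap* if $i<u$ and $l<j$.

With $d=n-a-b-c$, put
$$w(a,b,c)=\frac{n!}{a!\,b!\,c!\,d!},\qquad \hat N(i,j)=\frac{n!\,2^{j-i}}{i!\,(j-i)!\,(n-j)!}.$$
There are $w(a,b,c)$ triplets of type $(a,b,c)$. For $i<j$, the number of triplets of span $(i,j)$ is
$$N(i,j)=(1-2^{1-(j-i)})\,\hat N(i,j).$$
Strict g-inclusion strictly enlarges the span, viewed as an interval.

Now fix $C$ with $|V\setminus C|=m\ge2$. The $i$th *stratum* consists of the triplets with separating set $C$ and $|A\cup B|=i$, taken up to transposition. It is non-redundant and has size
$$S(m,i)=\binom mi(2^{i-1}-1),\qquad 2\le i\le m.$$
By Proposition 4 of [15], this size is largest for $i=\lfloor(2m+2)/3\rfloor=m-\lfloor m/3\rfloor$. The proof of that proposition shows the maximiser to be unique for $m\ge4$. We denote the maximum by $S(m)$.

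## 3. The largest non-redundant triplet sets

We first study non-redundancy by itself, without requiring a set to be the fast-closure basis of a relation.

### 3.1. A single lattice element

Conjecture 5 of [15], read as in the discussion that follows it there, states that $S(m)$ bounds every non-redundant set with a fixed separating set. We prove a stronger, weighted inequality by Lubell's method of random chains [8]. Uniformly chosen extensions do not give a chain that is uniform on every stratum, because $A$ and $B$ must be non-empty. We therefore choose the sizes of these sets separately.

**Theorem 1.** *Let $J$ be a non-redundant set of triplets with a common separating set $C$, where $|V\setminus C|=m\ge2$. Then*
$$\sum_{\langle A,B\mid C\rangle\in J}\frac1{S(m,|A\cup B|)}\le1. \tag{2}$$
*In particular, $|J|\le S(m)$. For $m\neq3$, we have $|J|=S(m)$ only if $J$ is, up to transposition, the stratum with $|A\cup B|=m-\lfloor m/3\rfloor$.*

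**Proof.** For $2\le i\le m$, let $\alpha_i$ be the distribution on $\{1,\dots,i-1\}$ given by $\alpha_i(a)=\binom ia/(2^i-2)$. The ratio $\alpha_{i+1}(a)/\alpha_i(a)$ is proportional to $1/(i+1-a)$ and thus increases with $a$. In addition, $\alpha_{i+1}$ has mass at $a=i$. Hence $\alpha_{i+1}$ stochastically dominates $\alpha_i$.

Let $Q_i$ be the quantile function of $\alpha_i$, and let $\xi$ be uniform on $(0,1)$. Put $a_i=Q_i(\xi)$ and $b_i=i-a_i$. Since $\alpha_i$ is symmetric, $b_i=Q_i(1-\xi)$ almost surely. Both $a_i$ and $b_i$ are therefore non-decreasing in $i$.

Independently, order $V\setminus C$ uniformly at random. Let $A_i$ consist of the first $a_i$ variables and $B_i$ of the last $b_i$ variables. The triplets $\theta_i=\langle A_i,B_i\mid C\rangle$ form a chain under strict g-inclusion, so at most one of them belongs to $J$ up to transposition. A given triplet $\langle A,B\mid C\rangle$ with $|A|=a$ and $|B|=i-a$ equals $\theta_i$ with probability
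$$\frac{\binom ia}{2^i-2}\cdot\frac{a!\,(i-a)!\,(m-i)!}{m!}=\frac1{2S(m,i)}.$$
Summing over the members of $J$ and their transposes gives (2).

The bound $|J|\le S(m)$ follows, and equality requires every member of $J$ to lie in a stratum of size $S(m)$. For $m\ne3$, there is only one such stratum. □

By duality, Theorem 1 also holds for triplets that share a set $X$ of size $m$.

**Example 1.** For $m=5$, the strata have sizes $10,30,35$ and $15$. The bounds from [15] place the maximum between $35$ and $90$. By Theorem 1, it equals $35$.

### 3.2. The whole lattice

Averaging (2) allows us to drop the restriction to one separating set.

**Theorem 2.** *Let $n\ge3$ and $r=\lceil n/2\rceil$. The maximum size of a non-redundant triplet set over $V$ is*
$$2^{n-r}\binom nr(2^{r-1}-1).$$

**Proof.** Let $J$ be non-redundant. For $Z\subseteq V$, let $J_Z$ consist of its members with $C=Z\setminus(A\cup B)$. Between triplets of this form, g-inclusion is determined by the sets $A,B$ alone. Thus (2) applies to $J_Z$ with $m=n$.

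A triplet with $|A\cup B|=i$ belongs to exactly $2^i$ of the sets $J_Z$. Summing over all $Z$, we obtain
$$\sum_{\langle A,B\mid C\rangle\in J}\frac1{g(|A\cup B|)}\le1,\qquad g(i)=2^{n-i}S(n,i)=2^{n-1}\binom ni(1-2^{1-i}).$$
The function $g$ increases for $i\le r$. For $r\le i<n$, we have $i\ge2$ and
$$\frac{g(i+1)}{g(i)}\le\frac i{i+1}\cdot\frac{2^i-1}{2^i-2}\le1.$$
Hence $|J|\le g(r)$. The triplets with $|A\cup B|=r$, taken up to transposition, attain this bound. □

## 4. The largest fast-closure bases

We begin with a construction and the statement of the main result. The remaining subsections prove that the construction is optimal for large $n$.

### 4.1. Constructing large bases

**Definition 4.** For $T\subseteq\{0,\dots,n\}$ with $0,n\in T$, let $I_T$ be the set of triplets for which no $p\in T$ satisfies $|C|<p<|X|$.

The next proposition uses the standard representation of uniform matroids by polynomials. For the connection between matroids and independence, see [10]; for independence under exchangeability, see [13].

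**Proposition 3.** *The set $I_T$ is the independence relation of a discrete probability distribution. Its g-maximal triplets are precisely those whose span is a pair of consecutive elements of $T$.*

**Proof.** Identify the variables with distinct points of a finite field. Independently for each $p\in T$, choose a uniformly random polynomial of degree less than $p$. Let the value of a variable be the tuple of values of these polynomials at its point.

In suitable units, a set $K$ of variables has entropy $\sum_{p\in T}\min(|K|,p)$. A triplet of type $(a,b,c)$ thus has conditional mutual information
$$\sum_{p\in T}\bigl(\min(c+a,p)+\min(c+b,p)-\min(c+a+b,p)-\min(c,p)\bigr).$$
Each term is non-negative, and is positive exactly when $c<p<c+a+b$. This proves the first claim.

A triplet belongs to $I_T$ exactly when its span lies within an interval between consecutive elements of $T$. If its span is smaller than that interval, we can move a variable from $C$ or from $D$ into $A$ and remain in $I_T$. If the two are equal, every strictly larger triplet lies outside $I_T$. □

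Taking $T=\{0,|C|,|C|+m-\lfloor m/3\rfloor,n\}$ shows that the bound of Theorem 1 is attained even within the fast-closure basis of a distribution.

**Definition 5.** For $0\le m\le n$, put
$$T(m)=\{\lfloor m/3^r\rfloor:r\ge0\},\qquad E(m)=\sum_{p\in T(m),\ p\ge2}\binom npS(p).$$
We call $T(m)$ *optimal for $m$*. If $3\in T(m)$, we also call $T(m)\setminus\{1\}$ optimal for $m$.

For $m\ge2$, we have $2E(m)=N(\lfloor m/3\rfloor,m)+2E(\lfloor m/3\rfloor)$. Moreover, $N(0,3)=N(1,3)$. For either optimal set, therefore, exactly $2E(m)$ triplets have a pair of its consecutive elements as their span.

**Theorem 4.** *There is an $n_0$ such that the following holds for all $n\ge n_0$. Let $l_0=\lfloor n/4\rfloor$, $d_0=\lfloor(n+1)/4\rfloor$ and $k=n-l_0-d_0$. The maximum size of a fast-closure basis of a semi-graphoid independence relation on $n$ variables is*
$$M(n)=\frac{n!}{l_0!\,k!\,d_0!}\,(2^{k-1}-1)+E(l_0)+E(d_0).$$
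*The relations attaining this maximum are exactly the $I_T$ with*
$$T=T_1\cup\{n-p:p\in T_2\},$$
*where $T_1,T_2$ are optimal for $l_0,d_0$, in either order.*

By Proposition 3, these relations have bases of size $M(n)$. Since they are induced by distributions, the theorem also holds for the class of probabilistic independence relations.

**Example 2.** For $n=40$, the construction uses $T=\{0,1,3,10,30,37,39,40\}$. Its basis has a central layer of span $(10,30)$ and four further layers, of spans $(1,3)$, $(3,10)$, $(30,37)$ and $(37,39)$.

### 4.2. Constraints imposed by contraction

Fix a relation $I$, with g-maximal triplets $F$. The *density* $y(t)$ of a type $t$ is the fraction of its triplets that belong to $F$. We note that $y(a,b,c)=y(b,a,c)$.

Let $\mathcal T$ be a set of types that is closed under exchanging the first two entries. Suppose that
$$c\le c'+a'\quad\text{whenever }(a,b,c),(a',b,c')\in\mathcal T. \tag{3}$$
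For each $b$, define
$$\sigma_b=1-\sum_{a,c:\ (a,b,c)\in\mathcal T}y(a,b,c).$$

Our first lemma interprets $\sigma_b$ as a probability. Choose a set $B$ of size $b$ and an ordering $\pi$ of $V\setminus B$, both uniformly at random. Let $U_r$ consist of the first $r$ variables of $\pi$. For $P\subsetneq Q\subseteq V\setminus B$, abbreviate $\langle Q\setminus P,B\mid P\rangle$ to $[P,Q]$. The triplets $[U_c,U_{c+a}]$ with $(a,b,c)\in\mathcal T$ are called the *candidates* of $\pi$.

**Lemma 5.** *At most one candidate of $\pi$ belongs to $F$. The probability that none does is $\sigma_b$. In particular, $\sigma_b\ge0$.*

**Proof.** By (1), we have $[U_i,U_j]\in I$ exactly when $[U_r,U_{r+1}]\in I$ for all $i\le r<j$. By (3), the index intervals $[c,c+a]$ of any two candidates intersect. If two distinct candidates belong to $I$, then so does the triplet for the union of their intervals, and it strictly g-includes at least one of them. This proves the first claim. The second follows because each candidate is uniformly distributed over its type. □

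If these probabilities are small, each density must be close to $0$ or to $1$. The proof uses the canonical-path idea from the theory of Markov chains [3].

**Lemma 6.** *Suppose that all inequalities in (3) are strict. Let $t=(a,b,c)\in\mathcal T$ have $c,d\ge1$ and $a+b+c\le m$. Then*
$$y(t)(1-y(t))\le6m(\sigma_a+\sigma_b).$$

**Proof.** Let $\theta$ be uniform of type $t$, and obtain $\theta'$ by exchanging a random variable of $A$ with a random variable of $C$. We first show that
$$\Pr(\theta\in F,\ \theta'\notin F)\le\sigma_b. \tag{4}$$

Let $\pi'$ result from $\pi$ by exchanging positions $c$ and $c+1$. Its initial segments satisfy $U'_r=U_r$ for $r\ne c$. We may take $\theta=[U_c,U_{c+a}]$ and $\theta'=[U'_c,U_{c+a}]$. Suppose that $\theta\in F$ and $\theta'\notin F$, and that some candidate $\eta$ of $\pi'$, of type $(a',b,c')$, belongs to $F$. Since $\eta\ne\theta'$, there are three cases.

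- If $c'\ne c$, then $\eta$ is also a candidate of $\pi$, because $c'+a'>c$. This contradicts Lemma 5.
- If $c'=c$ and $a'>a$, then $\eta$ yields $[U_{c+a},U_{c+a'}]\in I$. Contraction with $\theta$ gives $[U_c,U_{c+a'}]\in I$, contradicting $\theta\in F$.
- If $c'=c$ and $a'<a$, then $\theta$ yields $[U_{c+a'},U_{c+a}]\in I$. Contraction with $\eta$ gives $[U'_c,U_{c+a}]\in I$, contradicting $\eta\in F$.

So no candidate of $\pi'$ belongs to $F$. As $\pi'$ is uniform, (4) follows from Lemma 5.

Duality preserves $\sigma_b$ and the strict form of (3), so (4) also holds for exchanges between $A$ and $D$. By transposition, it holds with the bound $\sigma_a$ for exchanges between $B$ and $C$, and between $B$ and $D$. We call these four kinds of exchange *steps*.

Two triplets of type $t$ differ in the placement of at most $2m$ variables. At most $2m$ exchanges thus transform one into the other. An exchange between $A$ and $B$ can be performed in three steps, using a variable of $C$. Likewise, an exchange between $C$ and $D$ takes three steps, using a variable of $A$. Any two triplets of type $t$ are therefore joined by a path of at most $6m$ steps.

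Fix such a path and apply a uniformly random permutation of $V$ to it. Each step becomes a uniformly random step of its kind. The probability that the permuted path starts in $F$ and ends outside $F$ is therefore at most $6m(\sigma_a+\sigma_b)$. Averaging over two independent, uniformly chosen endpoints proves the lemma. □

The third lemma shows that a type of density close to $1$ almost excludes all other overlapping spans.

**Lemma 7.** *Let $t$ have span $(l,u)$, and put $\delta=1-y(t)$. Every type whose span overlaps $(l,u)$ and differs from it has density at most $u^2\delta$.*

**Proof.** A triplet $\langle x,z\mid K\rangle$ with single variables $x,z$ is called *elementary*, of level $|K|$. Let $e_r$ be the fraction of the elementary triplets of level $r$ that belong to $I$.

A triplet of span $(i,j)$ g-includes elementary triplets of every level $r$ with $i\le r\le j-2$. Choosing one at random shows that every type of this span has density at most $e_r$. In particular,
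$$e_r\ge1-\delta\qquad\text{for }l\le r\le u-2. \tag{5}$$

Next we show that $e_{l-1}\le2\delta$ if $l\ge1$. Write $t=(a,b,l)$. Choose pairwise disjoint $K,\{x\},\{z\},A_0,B$ uniformly at random, with $|K|=l-1$, $|A_0|=a-1$ and $|B|=b$. Both
$$\theta_1=\langle A_0x,B\mid Kz\rangle\quad\text{and}\quad\theta_2=\langle A_0z,B\mid Kx\rangle$$
are uniform of type $t$. Suppose that $\langle x,z\mid K\rangle$, $\theta_1$ and $\theta_2$ all belong to $I$. The first two give $\langle x,Bz\mid K\rangle\in I$, and hence $\langle x,B\mid K\rangle\in I$. Contraction with $\theta_2$ gives $\langle A_0xz,B\mid K\rangle\in I$, so that $\theta_2\notin F$. Thus $\langle x,z\mid K\rangle\in I$ implies that $\theta_1\notin F$ or $\theta_2\notin F$, which proves the claim. Dually, $e_{u-1}\le2\delta$ if $u<n$.

Now consider a type whose span $(i,j)$ is as in the lemma. If $i<l<j$ or $i<u<j$, its density is at most $2\delta\le u^2\delta$ by the above.

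Otherwise $l\le i<j\le u$. Take $\theta$ uniform of this type. If $i>l$, move a random variable from $C$ into $A$. If $i=l$, then $j<u$, and we move one from $D$ into $A$. The resulting triplet $\theta^+$ has its span within $[l,u]$, and $\theta\in F$ implies $\theta^+\notin I$.

Write $\theta^+=\langle x_1\cdots x_f,\ z_1\cdots z_g\mid C^+\rangle$, with both sets randomly ordered. By repeated use of (1), as in [12], this triplet belongs to $I$ if all the triplets
$$\langle x_p,z_q\mid C^+x_1\cdots x_{p-1}z_1\cdots z_{q-1}\rangle$$
do. There are at most $u^2$ of these, each uniform at a level covered by (5). Hence $\Pr(\theta\in F)\le u^2\delta$. □

### 4.3. Identifying a leading span

Let $F_m$ consist of the triplets in $F$ with $|X|\le m$. Types and spans with $|X|\le m$ are called *admissible*. We treat two cases together:

- the *central case*, where $m=n$ and we put $\lambda=n/4$;
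- the *outer case*, where $m\le n/3$ and we put $\lambda=m/3$.

Throughout this subsection $m$ is large, and all estimates are uniform in $n$. Let $W$ be the maximum of $\hat N(i,j)$ over $0\le i\le j\le m$. Admissible spans attaining $W$ are called *leading*.

To locate the leading spans, define
$$h(k)=\max_{0\le c\le m-k}\frac{n!}{c!\,(n-k-c)!},\qquad\rho(k)=\frac{h(k+1)}{h(k)}.$$
In the central case, the maximum requires $c$ and $n-k-c$ to differ by at most one, and $\rho(k)=\lceil(n-k)/2\rceil$. In the outer case, it requires $c=m-k$, and $\rho(k)=m-k$.

The largest value of $\hat N$ over admissible spans of length $k$ is $2^kh(k)/k!$. Consecutive values have the strictly decreasing ratio $2\rho(k)/(k+1)$. Let $k_0$ be the least $k$ for which this ratio is at most one, and put $\mu=(k_0+1)/2$. Then $k_0=2\lambda+O(1)$ and, as $\rho$ is integer-valued,
$$\rho(k_0)\le\mu\le\rho(k_0-1). \tag{6}$$
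The leading spans have length $k_0$, and also length $k_0+1$ precisely when $\rho(k_0)=\mu$.

We call the longest leading spans *principal*. Substitution gives the following description.

- In the outer case, the principal span is $(\lfloor m/3\rfloor,m)$. There is another leading span only if $m=3q+2$, namely $(q+1,m)$.
- In the central case, the principal spans $(l,u)$ are those with $\{l,n-u\}=\{l_0,d_0\}$. Other leading spans occur only if $n=4q+2$ or $n=4q+3$, and they have $l,n-u\le q+1$.

In both cases, a non-principal leading span has length $2q+1$. It contains exactly
$$2^{-(2q+1)}W \tag{7}$$
fewer triplets than a principal span. A principal span contains at least $(1-2^{1-k_0})W$ triplets.

**Lemma 8.** *The following hold in both cases.*

1. *Every admissible span that is not leading has $\hat N\le(1-\frac1{2m})W$.*
2. *For each $\varepsilon>0$ there is a $\gamma>0$ such that, for large $m$, every admissible type with an entry differing from $\lambda$ by more than $\varepsilon m$ has $w\le e^{-\gamma m}W$.*

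**Proof.** The ratios $2\rho(k)/(k+1)$ have numerator and denominator at most $2m$. A non-optimal length therefore loses a factor of at most $1-1/(2m)$. For a fixed length, a non-optimal $c$ loses a factor of at most $1-1/n$ in the central case and of at most $1/2$ in the outer case. This proves the first property.

In the central case, $w/4^n$ is a multinomial probability with four equally likely outcomes. Also $W\ge4^n/(n+1)^2$, since the numbers $\hat N(i,j)$ sum to $4^n$. The second property follows from Hoeffding's inequality [6].

In the outer case, we have
$$\binom nj\le2^{j-m}\binom nm\qquad\text{for }j\le m. \tag{8}$$
With $j=a+b+c$, this gives
$$w(a,b,c)\le2^{j-m}\binom nm\frac{m!}{a!\,b!\,(m-a-b)!},\qquad\text{while}\qquad W\ge\binom nm\frac{3^m}{m+1}.$$
If $m-j>\varepsilon m/2$, the factor $2^{j-m}$ gives the required decay. Otherwise, one of $a,b,m-a-b$ differs from $\lambda$ by more than $\varepsilon m/2$, and Hoeffding's inequality applies again. □

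From now on, $\mathcal T$ is the set of *core* types: the admissible types with $a,b,c\in[0.9\lambda,1.1\lambda]$. They satisfy (3) strictly, they have $c,d\ge1$, and any two of their spans overlap.

To combine the inequalities $\sigma_b\ge0$, we use multipliers in the manner of linear-programming duality. Put
$$\varphi(b)=\frac{h(k_0)}{2\,b!\,(k_0-b)!}=2^{-k_0-1}\binom{k_0}bW,\qquad0\le b\le k_0,$$
so that $2\sum_b\varphi(b)=W$.

**Lemma 9.** *Every core type satisfies $w(a,b,c)\le\varphi(a)+\varphi(b)$. Every type with a leading span satisfies this inequality with equality.*

**Proof.** Put $s=a+b-k_0$, and let $G_s(v)=v!/(v-s)!$, read as zero for $v<s$. Then
$$\varphi(a)+\varphi(b)=\frac{h(k_0)}{a!\,b!}\cdot\frac{G_s(a)+G_s(b)}2,\qquad w(a,b,c)\le\frac{h(k_0+s)}{a!\,b!}.$$
For a leading span, the second relation is an equality, and either $s=0$, or $s=1$ and $\rho(k_0)=\mu$. Since $G_0=1$ and $G_1(v)=v$, the equality claim follows.

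For a core type, $|s|\le\mu$. The second difference of $G_s$ is $s(s-1)G_{s-2}\ge0$, so $G_s$ is convex on the non-negative integers. Hence $(G_s(a)+G_s(b))/2$ is at least its value $R_s$ at the most balanced pair with sum $k_0+s$. Explicitly,
$$R_s=\begin{cases}v!/(v-s)!&\text{if }k_0+s=2v,\\[2pt]\mu\,v!/(v+1-s)!&\text{if }k_0+s=2v+1.\end{cases}$$
Thus $R_0=1$, and
$$\frac{R_{s+1}}{R_s}=\begin{cases}\mu&\text{if }k_0+s\text{ is even},\\[2pt]\mu-s^2/(4\mu)&\text{if }k_0+s\text{ is odd}.\end{cases}$$
It suffices to show that $R_s\ge h(k_0+s)/h(k_0)$. We do so by comparing consecutive ratios.

For $s<0$, we have $R_{s+1}/R_s\le\mu\le\rho(k_0+s)$ by (6). For $0\le s\le\mu$, we have the reverse inequality $R_{s+1}/R_s\ge\rho(k_0+s)$, as follows.

- If $s=0$, or if $s=1$ and $k_0$ is odd, the ratio is $\mu$, and (6) applies.
- If $s=1$ and $k_0$ is even, then $\mu$ is a half-integer. Hence $\rho(k_0+1)\le\mu-\frac12\le\mu-1/(4\mu)$.
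- If $s\ge2$, then $\rho(k_0+s)\le\mu-\lfloor s/2\rfloor\le\mu-s/4\le\mu-s^2/(4\mu)$.

Induction from $s=0$ in both directions completes the proof. □

We can now obtain an exact bound for the largest layer of a large basis.

**Proposition 10.** *There is an $m_0$ such that the following holds in both cases for $m\ge m_0$. Suppose that $|F_m|\ge(1-2^{1-k_0})W$. Then there is a leading span $(l,u)$ such that at most $N(l,u)$ members of $F_m$ have a span overlapping $(l,u)$. Equality holds only if these members are precisely all the triplets of span $(l,u)$.*

**Proof.** It suffices to consider an arbitrary sequence of instances with $m\to\infty$ and to prove the conclusion for all sufficiently late ones. We write $\eta$ for non-negative quantities that are $O(e^{-\gamma m})$ for some fixed $\gamma>0$. Such quantities absorb polynomial factors and factors $e^{o(m)}$.

There are at most $m^3$ admissible types. By Lemma 8, the non-core types together contain at most $\eta W$ triplets. Lemma 9 and the symmetry of $y$ therefore give
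$$|F_m|\le\sum_{(a,b,c)\in\mathcal T}(\varphi(a)+\varphi(b))\,y(a,b,c)+\eta W=W-2\sum_v\varphi(v)\sigma_v+\eta W.$$
By the hypothesis on $|F_m|$, it follows that
$$\sum_v\varphi(v)\sigma_v\le\eta W. \tag{9}$$

*Finding the span.* Some admissible type $t=(a,b,c)$ satisfies $w(t)y(t)\ge W/(2m^3)$. As $w(t)\le W$, we have $y(t)\ge1/(2m^3)$. By Lemma 8, each of $a,b,c$ equals $\lambda+o(m)$. Hence $t$ is a core type and, by Stirling's formula, $\varphi(a),\varphi(b)\ge e^{-o(m)}W$.

Put $\delta=1-y(t)$. Lemma 6 gives
$$\varphi(a)\sigma_a+\varphi(b)\sigma_b\ge e^{-o(m)}\,\delta W. \tag{10}$$
Together with (9), this shows that $\delta\le\eta$.

Let $(l,u)$ be the span of $t$, and put $k=u-l$. By Lemma 7, each type with another span overlapping $(l,u)$ has density at most $m^2\delta$. Types whose spans do not overlap $(l,u)$ are not core. Consequently $|F_m|\le N(l,u)+\eta W$. The hypothesis on $|F_m|$ and the first part of Lemma 8 now force $(l,u)$ to be leading.

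*Comparing gains and losses.* Let $P$ be the number of members of $F_m$ whose span overlaps $(l,u)$ and differs from it. Let $Q$ be the number of triplets of span $(l,u)$ outside $F$. We have to show that $P\le Q$, with equality only if both are zero.

By Lemmas 7 and 8, the non-core types contribute at most $\eta\delta W$ to $P$. Let $\zeta_v$ be the total density of the core types with middle entry $v$ and span different from $(l,u)$. By Lemma 9, the core types contribute at most $2\sum_v\varphi(v)\zeta_v$.

Let $\mathcal B$ be the set of those $v$ for which $(k-v,v,l)$ is a core type. It contains $a$ and $b$, and is invariant under $v\mapsto k-v$.

If $v\notin\mathcal B$ and $\zeta_v>0$, then $1\le v\le k-1$. Lemmas 8 and 9 give $\varphi(v)\le w(k-v,v,l)\le\eta W$, while Lemma 7 gives $\zeta_v\le m^4\delta$. These values of $v$ thus contribute at most $\eta\delta W$.

For $v\in\mathcal B$, we have $\zeta_v=1-y(k-v,v,l)-\sigma_v$. By pairing $v$ with $k-v$ and using the equality in Lemma 9, we find
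$$2\sum_{v\in\mathcal B}\varphi(v)\bigl(1-y(k-v,v,l)\bigr)=\sum_{v\in\mathcal B}w(k-v,v,l)\bigl(1-y(k-v,v,l)\bigr)\le Q.$$
Combining these estimates with (10), we obtain
$$P\le Q-2\sum_{v\in\mathcal B}\varphi(v)\sigma_v+\eta\delta W\le Q-\bigl(e^{-o(m)}-\eta\bigr)\delta W.$$
For large $m$, the coefficient in parentheses is positive. So $P<Q$ if $\delta>0$. If $\delta=0$, then $P=0$ by Lemma 7. This proves the proposition. □

### 4.4. Establishing the maximum

We first determine the outer layers, by induction on their upper level. Proposition 10 handles the large levels, and Theorem 1 the bounded ones.

**Proposition 11.** *For sufficiently large $n$ and every $m\le n/3$, every relation satisfies $|F_m|\le2E(m)$. Equality holds only if $F_m$ consists of all triplets whose span is a pair of consecutive elements of a set that is optimal for $m$.*

**Proof.** Fix a sufficiently large constant $m_0$ as in Proposition 10, and then take $n$ large compared with $m_0$. We use induction on $m$ and write $q=\lfloor m/3\rfloor$. The cases $m\le2$ are immediate.

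*The case $m=3$.* The four admissible types satisfy (3). Lemma 5, applied with $b=1$, gives
$$y(1,1,0)+y(1,1,1)+y(2,1,0)\le1.$$
Moreover,
$$|F_3|=n(n-1)\,y(1,1,0)+6\binom n3\bigl(y(1,1,1)+y(2,1,0)\bigr).$$
For $n\ge4$, it follows that $|F_3|\le6\binom n3=2E(3)$.

Suppose that equality holds. Then $y(1,1,0)=0$. By the dual form of Theorem 1, each three-element set $X$ carries exactly three triplets of $F$, up to transposition. Within $X$, one triplet of span $(0,3)$ g-includes two of the three triplets of span $(1,3)$, and two triplets of span $(0,3)$ g-include all three. So the triplets of $F$ on $X$ all have span $(1,3)$ or all have span $(0,3)$.

In the first situation, no pair $x,z\in X$ has $\langle x,z\mid\varnothing\rangle\in I$, as contraction would contradict g-maximality. In the second, every pair does. Three-element sets that share a pair are therefore of the same kind, and hence all three-element sets are. The two possibilities correspond to the two optimal sets.

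*The case $4\le m<m_0$.* Let $\beta$ be the fraction of the $m$-element sets $X$ for which some triplet of span $(q,m)$ on $X$ is missing from $F$. By the dual form of Theorem 1, including its statement on equality,
$$|F_m\setminus F_{m-1}|\le N(q,m)-2\beta\binom nm.$$
Every type of span $(q,m)$ has density at least $1-\beta$. Lemma 7 thus gives, for large $n$,
$$|F_{m-1}\setminus F_q|\le m^2\beta\sum_{j<m}\binom nj3^j\le\beta\binom nm.$$
Hence $|F_m|\le N(q,m)+|F_q|$. Equality requires $\beta=0$, in which case $F_m\setminus F_q$ consists precisely of the triplets of span $(q,m)$. The induction hypothesis for $q$ finishes this case.

*The case $m\ge m_0$.* We may assume that $|F_m|\ge2E(m)\ge N(q,m)$. Proposition 10 supplies a leading span $(l,m)$ with
$$|F_m|\le N(l,m)+|F_l|.$$
Suppose that this span is not principal, so that $m=3q+2$ and $l=q+1$. By (7),
$$N(q,m)-N(q+1,m)=2\binom nm\binom mq\ge\binom nm.$$
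On the other hand, (8) gives
$$|F_{q+1}|\le(q+2)\,3^{q+1}\,2^{-(2q+1)}\binom nm<\binom nm,$$
since $m_0$ is large. Thus $|F_m|<N(q,m)$, a contradiction.

We conclude that $l=q$. The bound and the description of equality now follow from Proposition 10 and the induction hypothesis. □

**Proof of Theorem 4.** Attainment was shown in Section 4.1. Suppose that $n$ is large and that $|F|\ge2M(n)$. Since $2M(n)\ge N(l_0,n-d_0)$, Proposition 10 applies in the central case and supplies a leading span $(l,u)$. A triplet whose span does not overlap $(l,u)$ has $|X|\le l$ or $|C|\ge u$.

Suppose that $(l,u)$ is not principal, and put $q=\lfloor n/4\rfloor$. By (7),
$$N(l_0,n-d_0)-N(l,u)\ge\frac{2^{-n/2}\,4^n}{(n+1)^2}=\frac{(2\sqrt2)^n}{(n+1)^2}.$$
Since $l,n-u\le q+1$, the number of triplets with $|X|\le l$ or $|C|\ge u$ is at most
$$2\sum_{j\le q+1}\binom nj3^j\le2\cdot9^{q+1}\sum_{j=0}^n\binom nj3^{-j}=O\bigl((4/\sqrt3)^n\bigr).$$
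As $4/\sqrt3<2\sqrt2$, we obtain $|F|<N(l_0,n-d_0)$, a contradiction. Hence $\{l,n-u\}=\{l_0,d_0\}$.

Apply Proposition 11 to $I$ with $m=l$, and to the dual of $I$ with $m=n-u$. Together with Proposition 10, this gives
$$|F|\le N(l,u)+2E(l)+2E(n-u)=2M(n).$$
Equality must therefore hold in all three bounds. Their equality conditions show that $F$ consists of all triplets whose span is a pair of consecutive elements of a set $T$ of the stated form. Since $F$ determines $I$, Proposition 3 gives $I=I_T$. □

## 5. Concluding observations

We have shown that the largest stratum identified in [15] gives the exact capacity of a lattice element for non-redundant triplet sets. We have also determined this capacity for the whole lattice when $n\ge3$, and the largest fast-closure bases when $n$ is sufficiently large.

The last two maxima differ in order of magnitude. By Stirling's formula, the maximum of Theorem 2 has order $4^n/\sqrt n$, whereas $M(n)$ has order $4^n/n$. The former bounds the non-redundant sets maintained during fast-closure computation, and the latter is the exact worst-case size of the output for large $n$.

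Our proof does not give an explicit value of $n_0$, and we do not know whether the formula for $M(n)$ holds for every $n$. Section 3 rests on a weighted inequality of the kind that is central to Sperner theory [5]. An analogous inequality over the spans of a fast-closure basis, valid for all $n$, would be a natural route to the small cases.

## References

[1] M. Baioletti, G. Busanello, B. Vantaggi, Conditional independence structure and its closure: inferential rules and algorithms, Int. J. Approx. Reason. 50 (2009) 1097–1114.

[2] J.H. Bolt, L.C. van der Gaag, On minimum elementary-triplet bases for independence relations, Proc. Mach. Learn. Res. 103 (2019) 32–37.

[3] P. Diaconis, D. Stroock, Geometric bounds for eigenvalues of Markov chains, Ann. Appl. Probab. 1 (1991) 36–61.

[4] P. de Waal, L.C. van der Gaag, Stable independence and complexity of representation, in: Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence, 2004; arXiv:1207.4120.

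[5] K. Engel, Sperner Theory, Cambridge University Press, Cambridge, 1997.

[6] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (1963) 13–30.

[7] S. Lopatatzidis, L.C. van der Gaag, Concise representations and construction algorithms for semi-graphoid independency models, Int. J. Approx. Reason. 80 (2017) 377–392.

[8] D. Lubell, A short proof of Sperner's lemma, J. Comb. Theory 1 (1966) 299.

[9] F. Matúš, Ascending and descending conditional independence relations, in: Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, 1992, pp. 189–200.

[10] F. Matúš, Probabilistic conditional independence structures and matroid theory: background, Int. J. Gen. Syst. 22 (1994) 185–196.

[11] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, 1988.

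[12] J.M. Peña, Representing independence models with elementary triplets, Int. J. Approx. Reason. 88 (2017) 587–601.

[13] K. Sadeghi, On finite exchangeability and conditional independence, arXiv:1907.02912.

[14] M. Studený, Complexity of structural models, in: Proceedings of the Joint Session of the 6th Prague Conference on Asymptotic Statistics and the 13th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, Prague, 1998, pp. 521–528.

[15] L.C. van der Gaag, M. Baioletti, J.H. Bolt, A lattice-based representation of independence relations for efficient closure computation, Int. J. Approx. Reason. 126 (2020) 272–289.
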